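# Consensus Beyond the Gain Margin: Stability Windows of a Negative Edge Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the consensus protocol over a digraph with positive weights and a globally reachable node, when one weight is decreased past its gain margin. It is shown that consensus can return. The set of weights that yield consensus is either $(0,\infty)$ or a finite union of open intervals that is bounded below and contains $[0,\infty)$, and every such set occurs. On $n$ nodes, the largest possible number of intervals is exactly $\lfloor n/2\rfloor$. If $\ell\ge2$ bounds the lengths of the directed cycles, no decrease of $\ell+2$ times the gain margin or more yields consensus, and this linear growth cannot be improved. For symmetric nominal weights, with one direction of a link perturbed, the factor is at most $3.3$.

## I. Introduction

Consensus can survive a negative weight on an edge. When both directions of a link in an undirected graph are perturbed equally, the admissible weights form a half-line whose endpoint is determined by an effective resistance [3], [4]. For digraphs, Mukherjee and Zelazo [1], [2] bounded the tolerable perturbation by the gain margin of an edge transfer function, and evaluated it for acyclic digraphs and the directed cycle. Ahmadizadeh et al. [5] extended this sufficient condition and gave a necessary condition at zero frequency. These conditions leave a gap when consensus is first lost through an oscillation.

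The present paper asks what happens in that gap: *once consensus has been lost, can it be regained by making the same weight more negative?* This is shown to happen already on a path with four nodes. The number of such windows, their possible positions, and their distance from the gain margin are then studied. The bound on the distance is a necessary condition for consensus that lies within a factor $\ell+2$ of the sufficient condition of [1].

For general feedback systems, disconnected sets of stabilizing gains are classical, and they are counted by the D-decomposition method [6], [7]. The upper bound $\lfloor n/2\rfloor$ below is an instance of that method. The difficulty here is realization, since the plant must be a network whose other weights are all positive. It is also known that negative or weakened edges can improve spectral measures of synchronization [8], [9]. Those results do not describe the set of weights on one edge for which consensus holds.

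Section II introduces the consensus set of an edge and its basic properties. Section III contains the main results. Section IV presents an example and Section V concludes the paper.

*Notation:* The digraph $\mathcal G$ has $n\ge2$ nodes, positive weights $w_{pq}$ on its edges, and a globally reachable node. Edges leaving the same node are *siblings*, as in [1]. The closed right half plane is $\overline{\mathbb C}_+$. For the function of $s$ under discussion, $X(\omega)$ and $Y(\omega)$ are its real and imaginary parts at $s=i\omega$.

## II. The Consensus Set of an Edge

Consider the protocol $\dot x_p=\sum_q w_{pq}(x_q-x_p)$. Fix an edge $e=(u,v)$ with nominal weight $w_e$, and replace this weight by $-k$, where $k\in\mathbb R$. Let $L(k)$ be the resulting Laplacian. All differences $x_p-x_q$ tend to zero, for all initial states, exactly when

$$\chi_k(s)=s^{-1}\det(sI+L(k))=A(s)-kB(s)$$

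is Hurwitz. The dependence on $k$ is affine because the perturbation has rank one. The trace of $L(k)$ shows that $A$ and $B$ are monic, of degrees $n-1$ and $n-2$.

The *consensus set* of $e$ is $\mathcal C=\{k:\chi_k\text{ is Hurwitz}\}$, and its connected components are called *windows*. This set is open and bounded above by $\operatorname{tr}L(0)$. It contains $(-\infty,0)$, where all weights are positive. Define

$$k_-=\min(\mathbb R\setminus\mathcal C),\qquad k_+=\sup\mathcal C .$$

The gain margin, which is the smallest decrease in the weight that destroys consensus, is $GM=w_e+k_-$.

### A. The Edge Transfer Function: Hitting Times

Let $H=A/B$. The transfer function of [1] is then $M=-1/(w_e+H)$. Since $\chi_{-w_e}$ is Hurwitz, $A$ and $B$ have no common zero in $\overline{\mathbb C}_+$. Hence

$$k\notin\mathcal C\iff H(s)=k\ \text{ for some }s\in\overline{\mathbb C}_+. \tag{1}$$

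Let $T_p\in[0,\infty]$ be the time taken to reach $u$ from $p$ by the Markov chain with jump rates $w_{pq}$. For $\operatorname{Re}s>0$, put

$$F_p(s)=\mathbb E\,e^{-sT_p},\qquad S_p(s)=\frac{1-F_p(s)}s=\int_0^\infty e^{-st}\,\mathbb P(T_p>t)\,dt .$$

Let $Q$ be the Laplacian with row and column $u$ deleted.

**Lemma 1.** $H=S/S_v$, where $S=1+\sum_{p\ne v}w_{up}S_p$.

*Proof.* Conditioning on the first jump gives $F_u=1$ and

$$\sum_q w_{pq}(F_q-F_p)=sF_p\qquad(p\neq u). \tag{2}$$

The Schur complement of $sI+Q$ in $sI+L(k)$ is therefore $s+\sum_{p\ne v}w_{up}(1-F_p)-k(1-F_v)$. Thus $\chi_k=\det(sI+Q)(S-kS_v)$. ∎

In particular, $H$ is continuous on $(0,\infty)$, and $H(\sigma)\to\infty$ as $\sigma\to\infty$. By (1),

$$k_+\le H(\sigma)\qquad\text{for all }\sigma>0. \tag{3}$$

**Corollary 1.** If $e$ has no sibling, then $\mathcal C=(-\infty,1/\mathbb ET_v)$. If $e$ lies on no directed cycle, then $\mathcal C=\big(-\infty,\sum_{p\ne v}w_{up}\mathbb P(T_p=\infty)\big)$.

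*Proof.* In the first case $H=1/S_v$, so $|H|\ge H(0)$ on $\overline{\mathbb C}_+$. In the second case $H=sS$, so $\operatorname{Re}H\ge H(0)$ there. Now apply (1) and (3). ∎

Thus the directed cycle and the acyclic digraphs evaluated in [1] always have a single window.

### B. Phase Crossovers

**Lemma 2.** The consensus set has $c\le\lfloor n/2\rfloor$ windows. Either $\mathcal C=(-\infty,0)$ or, with $d=2c-1$,

$$\mathcal C=(-\infty,a_1)\cup(a_2,a_3)\cup\dots\cup(a_{d-1},a_d), \tag{4}$$

where $0<a_1\le a_2<a_3\le\dots\le a_{d-1}<a_d$.

*Proof.* Every boundary point of $\mathcal C$ equals $H(i\omega)$ for some $\omega\ge0$. Also, $Y(\omega)|B(i\omega)|^2=\omega R(\omega^2)$ for a monic polynomial $R$ of degree $n-2$.

Suppose the boundary point is shared by two windows. Then $\omega\ne0$, because $\chi_k(0)$ is affine in $k$ and positive on both sides. Moreover $Y'(\omega)=\operatorname{Re}H'(i\omega)=0$, since otherwise a root would cross the axis transversally. So a shared endpoint uses a multiple zero of $R$. Counting endpoints gives $2c-1\le1+(n-2)$.

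If $\mathcal G-e$ has a globally reachable node, then $0\in\mathcal C$ and (4) follows. Otherwise $A(0)=0<B(0)$, so $\chi_k(0)\le0$ for all $k\ge0$. ∎

The set (4) equals $\{k:\Pi(k)>0\}$, where

$$\Pi(k)=\prod_{j=1}^d(a_j-k).$$

In the constructions below, parameters attached to equal values $a_j$ are always taken equal.

**Lemma 3.** Let $h$ be analytic near $i\omega_0$, with $h(i\omega_0)=a\in\mathbb R$ and $X'(\omega_0)\ne0$. For real $k$ near $a$, let $s(k)$ and $\omega(k)$ be the local solutions of $h(s)=k$ and $X(\omega)=k$. Then

$$\operatorname{sgn}\operatorname{Re}s(k)=\operatorname{sgn}\big[X'(\omega_0)\,Y(\omega(k))\big].$$

The neighbourhoods can be kept fixed under small uniform analytic perturbations of $h$.

*Proof.* Let $\Psi$ be the local inverse of $h$, and write $Y=Y(\omega(k))$. Since $\Psi(k+iY)=i\omega(k)$,

$$\operatorname{Re}s(k)=Y\int_0^1\operatorname{Im}\Psi'(k+i\tau Y)\,d\tau .$$

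Finally, $\operatorname{Im}\Psi'(a)=X'(\omega_0)/|h'(i\omega_0)|^2$. This sign persists near $a$ and under small perturbations. ∎

The following *counting principle* will be used twice. Suppose that, on an interval of values of $k$, roots meet the stability boundary only at the $a_j$. Suppose that each time they form one conjugate pair of simple roots, with

$$\operatorname{sgn}\operatorname{Re}s(k)=-\operatorname{sgn}\Pi(k)\qquad\text{near }a_j. \tag{5}$$

Then the number of strictly unstable roots, reduced by $2$ wherever $\Pi(k)<0$, is locally constant. It is therefore constant on the interval.

## III. Consensus Beyond the Gain Margin

### A. The Number of Windows

A *double star* consists of two adjacent nodes $u,v$ and leaves attached to them. Each link carries an edge in both directions, with possibly different weights.

**Theorem 1.** Let $\mathcal C$ be any set of the form (4), with $c$ windows. For all sufficiently large $\tau$, the translate $\mathcal C+\tau$ is the consensus set of the edge $(u,v)$ in a double star with $2c$ nodes. Consequently, for every $n\ge2$, the largest number of windows on $n$ nodes is exactly $\lfloor n/2\rfloor$.

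*Proof.* For $c=1$, two nodes give $H=s+w_{vu}$. Let $c\ge2$ and $m=2c-2$. A rational function with the required windows is constructed first.

Fix distinct $\beta_1,\dots,\beta_m>0$. For $\xi_1,\dots,\xi_m>0$ and $\eta\ge0$, define nonzero real numbers $r_p$ by

$$1-\sum_{p=1}^m\frac{r_p}{x+\beta_p^2}=\frac{\prod_j(x-\eta\xi_j)}{\prod_p(x+\beta_p^2)}. \tag{6}$$

The function $H_0(s)=s+\sum_pr_p/(s+\beta_p)$ has

$$Y(\omega)=\omega\,\frac{\prod_j(\omega^2-\eta\xi_j)}{\prod_p(\omega^2+\beta_p^2)},\qquad X(\omega)=H_0(0)-\omega^2J(\omega^2),$$

where $J(x)=\sum_p r_p/[\beta_p(x+\beta_p^2)]$. At $\eta=0$, equation (6) gives

$$\sum_p\frac{r_p}{\beta_p^2(x+\beta_p^2)}=\frac{x^{m-1}}{\prod_p(x+\beta_p^2)}.$$

Setting $x=\omega^2$ and integrating over $\omega>0$ shows that $J(0)=\sum_pr_p/\beta_p^3>0$ at $\eta=0$. By the implicit function theorem, for small $\eta>0$ the $\xi_j$ can be chosen so that

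$$\xi_jJ(\eta\xi_j)=a_d-a_j\qquad(1\le j\le m).$$

For small $\eta$, the frequencies $\omega_j=\sqrt{\eta\xi_j}$ are ordered oppositely to the $a_j$, and $X'(\omega_j)<0$. Put

$$H_1(s)=a_d+\frac{H_0(\eta s)-H_0(0)}\eta .$$

Its real values on the imaginary axis are exactly $a_1,\dots,a_d$, and Lemma 3 gives (5) for $j\le m$. As $k\to-\infty$, the roots of $H_1=k$ approach the negative poles and $-\infty$. For $k\ge a_d=H_1(0)$ there is a nonnegative real root. By the counting principle, $H_1=k$ has no root in $\overline{\mathbb C}_+$ exactly when $k\in\mathcal C$.

It remains to realize $H_1+\tau$. This is done by partial fractions, as in classical RC synthesis. Denote the poles of $H_1$ again by $-\beta_p$. For large $\tau$, the function $H_1+\tau$ has a real zero $-\alpha_p\neq-\beta_p$ close to each pole, and one large negative zero $-\alpha_0$. So $H_1+\tau=UV$, where

$$U=\prod_{\alpha_p>\beta_p}\frac{s+\alpha_p}{s+\beta_p},\qquad V=(s+\alpha_0)\prod_{\alpha_p<\beta_p}\frac{s+\alpha_p}{s+\beta_p}.$$

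Computing residues gives

$$U=1+\sum\frac{\mu_p}{s+\beta_p},\qquad V=s+W,\qquad W=b-\sum\frac{\nu_p}{s+\beta_p},$$

with $\mu_p,\nu_p>0$. Also $b\ge W(0)=V(0)>0$. Since $W$ increases between its poles and $W(0)>0$, its zeros $-\beta_p'$ are simple and negative, one to the right of each pole. Hence

$$\frac bW=1+\sum\frac{\mu_p'}{s+\beta_p'},\qquad \mu_p'=\frac b{W'(-\beta_p')}>0 .$$

For each pole of $U$, attach a leaf to $u$, with weight $\mu_p$ towards the leaf and $\beta_p$ back. Attach leaves to $v$ in the same way using $\mu_p'$ and $\beta_p'$, and set $w_{vu}=b$. Equation (2) gives $S=U$ and $F_v=W/(s+W)$, so $S_v=1/V$. By Lemma 1, this network on $m+2$ nodes has $H=H_1+\tau$.

For odd $n$, add a node with one outgoing edge and no incoming edge, which does not change the consensus set. The upper bound is Lemma 2. ∎

### B. The Positions of the Windows

The translation in Theorem 1 makes $k_+/k_-$ close to one. Removing it in general requires long cycles, as Theorem 3 will show. The networks used here approximate a delay by a directed path, as in Erlang's method of stages.

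Call a nonconstant polynomial $f(y)=f_0-\sum_{m=1}^Df_my^m$ of degree $D$ *admissible* if all $f_m\ge0$ and $f(1)\ge0$. For $N\in\mathbb N$ and $\varepsilon>0$, define a digraph $\mathcal G(f,N,\varepsilon)$ on the nodes $u=0,1,\dots,3ND$ as follows.

- Each node $p\ge1$ has an edge to $p-1$ of weight $\varepsilon N$.
- Node $u$ has an edge to $3Nm$ of weight $f_m$ whenever $m\ge1$ and $f_m>0$.
- If $f(1)>0$, node $u$ has an edge of weight $f(1)$ to an additional node with no outgoing edges.
- The perturbed edge is $e=(u,N)$.

This digraph has a globally reachable node even without $e$. By Lemma 1, the rescaled function $h(s)=H(\varepsilon s)$ is

$$h(s)=\frac{\varepsilon s+f(z^3)}{1-z},\qquad z=z_N(s)=(1+s/N)^{-N}. \tag{7}$$

As $N\to\infty$ and $\varepsilon\to0$, it approaches

$$\Phi(s)=\frac{f(e^{-3s})}{1-e^{-s}}. \tag{8}$$

The construction starts from the function $f(y)=(1-y)^{1/3}$. With $z=e^{-s}$, this choice gives $\Phi^3=1+3z/(1-z)^2$, an affine image of the Koebe function. For $2\pi/3<\omega<\pi$, the value $\Phi(i\omega)$ is real and equals

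$$\kappa(\omega)=\Big(1-\frac3{4\sin^2(\omega/2)}\Big)^{1/3}.$$

Here $\kappa'>0$, and $\kappa$ runs from $0$ to $4^{-1/3}>1/2$. Thus the roots of $\Phi=k$ travel along the imaginary axis for a whole interval of gains starting at zero. A small perturbation can then choose their side.

**Lemma 4.** Suppose $a_d<1/2$ in (4). There are a function $f(y)=f_0-\sum_{m\ge1}f_my^m$, analytic near the closed unit disc, and frequencies $\omega_j\in(2\pi/3,\pi)$, ordered as the $a_j$, with the following properties.

(a) All $f_m>0$, $f(1)>0$, and $f(0)>a_d$.

(b) The function (8) satisfies $\Phi(i\omega_j)=a_j$ and $X'(\omega_j)>0$. On $(2\pi/3,\pi)$, $Y(\omega)$ is $-\prod_j(\omega_j-\omega)$ times a positive continuous function.

(c) Let $k\ge0$ and $P_k(z)=f(z^3)-k(1-z)$. If $\Pi(k)<0$, then $P_k$ has a zero in the open disc. If $\Pi(k)>0$, it has none in the closed disc. If $k=a_j$, its only zeros in the closed disc are the simple zeros $e^{\pm i\omega_j}$.

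*Proof.* Write $t=3\omega-2\pi$ and $t_j=3\omega_j-2\pi$. Let $g$ be the real polynomial with $g(0)=0$ and

$$\operatorname{Im}g(e^{-it})=-\sin t\prod_{j=1}^d(\cos t-\cos t_j).$$

Consider the equations $\kappa(\omega_j)\exp(\eta\operatorname{Re}g(e^{-it_j}))=a_j$ in the distinct $\omega_j$. At $\eta=0$ they have a solution, with a nonsingular diagonal Jacobian. Fix a small $\eta>0$ and the nearby solution. Then $(1-y)^{1/3}e^{\eta g(y)}$ satisfies (b).

The singularity at $y=1$ is removed next. For $r<1$, use Hermite interpolation to choose a real polynomial $g_r$, of bounded degree, such that

$$E_r(y)=g_r(y)+\tfrac13\big[\log(1-ry)-\log(1-y)\big]$$

and its derivative vanish at every $e^{\pm it_j}$. Then $g_r\to0$ as $r\to1$. Take $r>1/2$ close to $1$ and set

$$f(y)=(1-ry)^{1/3}\exp\big(\eta g(y)+g_r(y)\big).$$

*Property (a).* The nonconstant Taylor coefficients of $(1-ry)^{1/3}$ are negative. Each is, in modulus, at least $1/6$ of the preceding coefficient. Write the exponential as $\sum b_my^m$. For small $\eta$ and $1-r$, one has $\sum_{m\ge1}6^m|b_m|<b_0$, so multiplication by the exponential preserves these signs. Clearly $f(1)>0$. Also, $f(0)$ is close to $1$ and $\bar k:=f(-1)/2$ is close to $4^{-1/3}$, so both exceed $a_d$.

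*Property (b).* For $2\pi/3<\omega<\pi$,

$$\Phi(i\omega)=\kappa(\omega)\exp\big((\eta g+E_r)(e^{-it})\big).$$

The values and first derivatives at the $\omega_j$ are unaffected by $E_r$. It may be assumed that $|\eta g+g_r|<1/2$ on the unit circle, so the imaginary part of the exponent lies in $(-\pi,\pi)$.

On $[t_1/2,\pi]$, the function $\operatorname{Im}E_r(e^{-it})$ tends to zero with all derivatives as $r\to1$. It vanishes at $\pi$, and to second order at each $t_j$. The zeros of $\operatorname{Im}g$ have order one at $\pi$ and at most two at the $t_j$. So $\operatorname{Im}E_r/\operatorname{Im}g\to0$ uniformly on this interval.

On $(0,t_1/2]$, the inequality $\arg(1-re^{-it})<\arg(1-e^{-it})$ gives $\operatorname{Im}E_r\le\operatorname{Im}g_r=o(1)\sin t$. Meanwhile $\operatorname{Im}g/\sin t$ is bounded above by a negative constant. This proves (b), and also shows that $Y'(\pi)\ne0$.

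*Property (c).* For $0<\omega\le2\pi/3$ and $y=e^{-3i\omega}$,

$$\arg\Phi(i\omega)=\tfrac13\arg(1-ry)-\tfrac12(\pi-\omega)+\operatorname{Im}(\eta g+g_r)(y).$$

The sum of the first two terms lies in $[-2\pi/3,-\pi/6]$, as is seen by treating $\omega\le\pi/3$ and $\omega\ge\pi/3$ separately. So $\Phi(i\omega)$ is not real in this range. Since $P_k(1)>0$, zeros of $P_k$ lie on the unit circle only for $k=a_j$, at $e^{\pm i\omega_j}$, and for $k=\bar k$, at $-1$. All these zeros are simple.

The function $P_0$ has no zeros in the closed disc. Lemma 3 and (b) give (5), so the counting principle proves (c) for $0\le k<\bar k$. There are two interior zeros for $a_d<k<\bar k$, and at most one can reach the simple zero $-1$ at $k=\bar k$. For $k>\bar k$, there is a zero in $(-1,1)$ because $P_k(-1)<0<P_k(1)$. ∎

**Theorem 2.** A subset of $\mathbb R$ is the consensus set of an edge, in some digraph with positive weights and a globally reachable node, if and only if it equals $(-\infty,0)$ or has the form (4). The digraph may be chosen so that every directed cycle passes through $u$.

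*Proof.* Necessity is Lemma 2, and a single edge realizes $(-\infty,0)$. Let $\mathcal C$ have the form (4). Scaling all weights scales the consensus set, so assume $a_d<1/2$. Take $f$ and $\Phi$ from Lemma 4.

Let $\varepsilon=N^{-2}$. Let $f^{[N]}$ be the Taylor polynomial of $f$ of degree $N$, plus a real correction of bounded degree. Choose the correction so that the function $h_N$ obtained from $f^{[N]}$ in (7) satisfies

$$h_N(i\omega_j)=\Phi(i\omega_j),\qquad h_N'(i\omega_j)=\Phi'(i\omega_j). \tag{9}$$

This is a Hermite interpolation problem at the points $z_N(\pm i\omega_j)^3$. For distinct $\omega_j$, these points converge to distinct nonreal limits, and the interpolation data tend to zero. Hence the correction tends to zero, and $f^{[N]}$ is admissible for large $N$ by (a).

Furthermore, $f^{[N]}\to f$ near the closed disc, and $h_N\to\Phi$ locally uniformly in the open right half plane and near each $i\omega_j$. By (9) and (b), $\operatorname{Im}h_N(i\omega)/\operatorname{Im}\Phi(i\omega)\to1$ uniformly near $\omega_j$. So Lemma 3 gives (5) for the local root of $h_N=k$, on a neighbourhood of $a_j$ independent of $N$.

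Let $\mathcal C_N$ be the consensus set of $e$ in $\mathcal G(f^{[N]},N,\varepsilon)$. It is claimed that $\mathcal C_N=\mathcal C$ for large $N$. Otherwise, along a subsequence, there are $k_N>0$ lying in exactly one of these sets. They are bounded, because $\sup\mathcal C_N\le h_N(1)$ by (3). Assume $k_N\to k\geq0$.

*Case 1: $\Pi(k)<0$.* Then $k_N\in\mathcal C_N$ for large $N$, so $h_N-k_N$ has no zero in $\overline{\mathbb C}_+$. By Hurwitz's theorem, $\Phi-k$ has no zero in the open right half plane. The zero supplied by (c) must therefore be $z=0$. Thus $k=f(0)$ and

$$\Phi(s)-k=f(0)e^{-s}\big(1+O(e^{-\operatorname{Re}s})\big).$$

Let $\theta_N$ be the continuous argument of $h_N-k_N$ in the open right half plane that vanishes on the positive axis. For a large fixed $\sigma$ and large $N$, $\theta_N$ is close to $-\pi$ near $\sigma+i\pi$.

The ray $\arg(1+s/N)=\pi/N$ passes within $o(1)$ of that point. On this ray $z$ is real and negative, so $\operatorname{Im}h_N>0$ by (7). Since $h_N\sim\varepsilon s$ at infinity, $\theta_N\in(0,\pi)$ along the ray. This is a contradiction.

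*Case 2: $\Pi(k)\ge0$.* Here $k_N\in\mathcal C\setminus\mathcal C_N$ for large $N$. This is clear if $\Pi(k)>0$. If $k=a_j$, it holds because $k_N\notin\mathcal C$ would imply $k_N\notin\mathcal C_N$ by (5). So there is $s_N\in\overline{\mathbb C}_+$ such that $\zeta_N=z_N(s_N)$ satisfies

$$\varepsilon s_N+f^{[N]}(\zeta_N^3)-k_N(1-\zeta_N)=0. \tag{10}$$

Moreover,

$$|\zeta_N|^{-2}\ge(1+|s_N|^2/N^2)^N\ge1+|s_N|^2/N. \tag{11}$$

Assume $\zeta_N\to\zeta$. If $\zeta=0$, the real part of (10) gives $f(0)\le k\le a_d$, contrary to (a). Hence $\zeta\ne0$, and (11) gives $\varepsilon s_N=O(N^{-3/2})$. Thus $P_k(\zeta)=0$. By (c), $k=a_j$ and, after conjugation, $\zeta=e^{-i\omega_j}$.

Now (11) gives $|s_N|^2/N\to0$, so $e^{-s_N}\to e^{-i\omega_j}$. Let $s_N'\to i\omega_j$ be the local root of $h_N=k_N$, and put $\zeta_N'=z_N(s_N')$. By (5), $\operatorname{Re}s_N'<0$, so $s_N$ is not this root. Consequently, $s_N=i\omega_j+2\pi im_N+o(1)$ with integers $m_N\ne0$, and $|s_N|>\pi$. It follows that

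$$|\zeta_N|^{-2}\ge1+\frac{\pi^2}N,\qquad |\zeta_N'|^{-2}\le\Big(1+\frac{|s_N'|^2}{N^2}\Big)^N=1+\frac{\omega_j^2+o(1)}N .$$

On the other hand, both roots satisfy (10), and both $\zeta_N$ and $\zeta_N'$ approach the same simple zero of $P_k$. Subtracting the two equations gives

$$|\zeta_N-\zeta_N'|=O(\varepsilon|s_N-s_N'|)=O(N^{-3/2}).$$

Since $\omega_j<\pi$, this is a contradiction. ∎

### C. The Distance from the Gain Margin

By Theorem 2, the ratio $k_+/k_-$ has no universal bound. It is, however, controlled by the longest cycle. The next proof adapts the geometric argument of Dmitriev and Dynkin [10] and Kellogg and Stephens [11] for eigenvalues of nonnegative matrices.

**Lemma 5.** Suppose every directed cycle of $\mathcal G-e$ has length at most $\ell$, where $\ell\ge2$. Then

$$|S(i\omega)|\ge\sin\frac\pi{\ell+2}\;S(\omega)\qquad(\omega>0).$$

*Proof.* It is first shown that $S$ has no poles and satisfies $\operatorname{Im}S\le0$ in the sector $0<\arg s<\pi/2+\pi/\ell$. For $\arg s<\pi/2$, this holds because the sine transform of the nonincreasing function $e^{-t\operatorname{Re}s}\,\mathbb P(T_p>t)$ is nonnegative.

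For the remaining $s$, put $\alpha=\pi-\arg s\in(\pi/2-\pi/\ell,\pi/2]$ and

$$Z=\{\zeta\ne1:\operatorname{Im}((\zeta-1)/s)\le0\}.$$

Each $\zeta\in Z$ is nonzero and has an argument $\theta\in(-\alpha,\pi-\alpha)$ with $|\zeta|\sin(\alpha+\theta)\ge\sin\alpha$.

No product of $m\le\ell$ elements of $Z$ equals $1$. Indeed, their mean argument $\bar\theta$ would be a multiple of $2\pi/m$. Concavity of $\log\sin$ would give $\sin(\alpha+\bar\theta)\ge\sin\alpha$, and hence $0\le\bar\theta\le\pi-2\alpha<2\pi/\ell$. So $\bar\theta=0$. Strict concavity then forces every factor to equal $1$, which is excluded.

Let $F$ be any solution of (2). If $p\ne u$ and $F_p\ne0$, dividing (2) by $sF_p$ shows that some edge $(p,q)$ has $F_q/F_p\in Z$. Such edges cannot form a cycle, so following them leads to $u$, and $F_u\ne0$. Thus $F_u=0$ forces $F=0$, and $sI+Q$ is invertible.

Now take $F_u=1$, and let $(u,p)$ be a sibling of $e$. If $F_p\in Z$, this edge would close such a cycle. Hence $F_p\notin Z$, which gives $\operatorname{Im}S_p\le0$, as required.

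The function $\tilde S(\xi)=S(\xi^{1/2+1/\ell})$ is therefore holomorphic off $(-\infty,0]$, positive on $(0,\infty)$, and has nonpositive imaginary part in the upper half plane. Every such function has a Stieltjes representation

$$\tilde S(\xi)=b+\int_{[0,\infty)}\frac{d\mu(t)}{\xi+t},$$

with $b\ge0$ and a nonnegative measure $\mu$ [12, Ch. 7]. For $\rho>0$ and $0\le\theta<\pi$,

$$\operatorname{Re}\frac{e^{i\theta/2}}{\rho e^{i\theta}+t}=\frac{(\rho+t)\cos(\theta/2)}{|\rho e^{i\theta}+t|^2}\ge\frac{\cos(\theta/2)}{\rho+t}.$$

Therefore

$$|\tilde S(\rho e^{i\theta})|\ge\cos(\theta/2)\,\tilde S(\rho). \tag{12}$$

Taking $\theta=\pi\ell/(\ell+2)$ proves the lemma. ∎

**Theorem 3.** If $\ell\ge2$ bounds the lengths of the directed cycles of $\mathcal G-e$, then

$$k_+\le\frac{7\,k_-}{3\sin(\pi/(\ell+2))}\le(\ell+2)\,k_- .$$

In particular, consensus with the weight $w_e-\delta$ on $e$ requires $\delta<(\ell+2)\,GM$. If the nominal weights of $\mathcal G$ are symmetric, it requires $\delta<3.3\,GM$, whatever the cycle lengths.

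*Proof.* Write $k_-=H(i\omega)$ with $\omega\ge0$. If $\omega=0$, then $k_+=k_-$ by (3). Let $\omega>0$. For $t\ge0$,

$$|1-e^{-it}|\le\min(t,2)\le\tfrac73(1-e^{-t}),$$

and hence $|S_v(i\omega)|\le\frac73S_v(\omega)$. Lemmas 1 and 5, together with (3), give

$$k_-=|H(i\omega)|\ge\tfrac37\sin\tfrac\pi{\ell+2}\;H(\omega)\ge\tfrac37\sin\tfrac\pi{\ell+2}\;k_+ .$$

The second inequality of the theorem follows from $\sin(\pi/(\ell+2))\ge2\sqrt2/(\ell+2)$.

For symmetric weights, $Q$ is positive semidefinite and

$$S+w_eS_v=1+\mathbf 1^TQ(sI+Q)^{-1}\mathbf 1$$

is itself a Stieltjes function. Apply (12) to it with $\theta=\pi/2$, and repeat the argument for $H+w_e$. This gives $w_e+k_+\le\frac{7\sqrt2}3(w_e+k_-)$, and $7\sqrt2/3<3.3$. ∎

**Theorem 4.** There is a constant $\gamma>0$ such that, for arbitrarily large $n$, some strongly connected digraph on $n$ nodes has an edge with $k_+\ge\gamma nk_->0$.

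*Proof.* The polynomial $2-z^3-k(1-z)$ equals $(1-z^3)+(1+z)/2$ at $k=1/2$, which has positive real part on the closed unit disc. Fix $k_*\in(1/2,1)$ for which it still has no zero there.

Let $G(y)=1+1/(1-\rho y)$. For $\rho<1$ close to $1$,

$$(1+z+z^2)\,G(z^3)\ne k_*\qquad(|z|\le1). \tag{13}$$

Otherwise, solutions would converge to some $\zeta$ along a sequence $\rho\to1$. Multiplying the equation by $1-z$ and using the choice of $k_*$ shows that $\zeta^3=1$. Since $\operatorname{Re}G\ge3/2$, $\zeta\ne1$. Then

$$W_\rho=\frac{1-z^3}{1-\rho z^3}\to k_*(1-\zeta).$$

But $\operatorname{Re}W_\rho\ge\frac{1+\rho}2|W_\rho|^2$ on the closed disc. In the limit this gives $3k_*/2\ge3k_*^2$, which is false.

Fix such a $\rho$, and replace $G$ by a Taylor polynomial, of degree $D-1$, that preserves (13). Its coefficients are positive and decreasing. So $f(y)=(1-y)G(y)$ is admissible with $f(1)=0$, and $\mathcal G(f,N,\varepsilon)$ is strongly connected with $n=3ND+1$ nodes.

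For fixed $N$, $k_*\in\mathcal C$ when $\varepsilon$ is small. Indeed, $f(z^3)-k_*(1-z)\to2-k_*>0$ as $|s|\to\infty$. Taking real parts in (7), all roots of $h=k_*$ in $\overline{\mathbb C}_+$ lie in a bounded set independent of $\varepsilon$. On that set $s/(1-z)$ is bounded, so (13) excludes them. Choose such an $\varepsilon\le1/N$.

Finally, put $\nu=1/N$, so that $z=\exp(-\nu^{-1}\log(1+\nu s))$. The equation

$$\varepsilon s+f(z^3)-k(1-z)=0$$

is analytic near $(s,k,\nu,\varepsilon)=(2\pi i/3,0,0,0)$. It holds at that point, where the $s$-derivative is $3G(1)>0$. The implicit function theorem gives a root with

$$\operatorname{Re}s=\frac k{2G(1)}+O(\nu+\varepsilon+k^2).$$

Hence $K/N\notin\mathcal C$ for a large constant $K$ and all large $N$. So $k_+/k_-\ge k_*N/K$, while $D$ is fixed. ∎

The nominal weight of $e$ may be taken to be $k_-$, so that $GM=2k_-$. Since cycles have length at most $n$, the factor $\ell+2$ in Theorem 3 has the best possible order.

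## IV. Numerical Example

Consider the path $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$ with

$$w_{12}=w_{21}=15,\qquad w_{32}=47,\qquad w_{34}=1,\qquad w_{43}=9,$$

and weight $-k$ on $e=(2,3)$. Then

$$\chi_k(s)=s^3+(87-k)s^2+(2133-25k)s+(12690-150k).$$

By the Routh–Hurwitz test, consensus holds exactly when the coefficients are positive and $25k^2-4158k+172881>0$. Hence

$$\mathcal C=\Big(-\infty,\tfrac{2079-6\sqrt6}{25}\Big)\cup\Big(\tfrac{2079+6\sqrt6}{25},\tfrac{423}5\Big)\approx(-\infty,82.57)\cup(83.75,84.6).$$

Four consecutive integer weights alternate in behaviour.

| Weight on $e$ | $\chi_k(s)$ | Behaviour |
|---|---|---|
| $-82$ | $s^3+5s^2+83s+390$ | consensus |
| $-83$ | $s^3+4s^2+58s+240$ | growing oscillation |
| $-84$ | $s^3+3s^2+33s+90$ | consensus |
| $-85$ | $s^3+2s^2+8s-60$ | divergence |

By Lemma 2, no network with fewer nodes has two windows.

## V. Conclusions

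The gain margin of a directed edge marks the first loss of consensus, but not always the last. The possible consensus sets of one edge were characterized, the largest number of windows was found for every $n$, and the worst-case ratio of the last loss to the first was shown to grow linearly with the cycle length. An attacker who lowers a weight further than necessary may therefore restore agreement. Likewise, consensus at both ends of an uncertainty interval does not certify the weights between them. The best constants in Theorem 3, and the least number of nodes needed to realize a given set without translation, remain to be determined.
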